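\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\state}[2]{\medskip\noindent{\bf #1.} {\it #2}\medskip}
\newcommand{\pf}[1]{\medskip\noindent{\it Proof of #1.}}

\begin{document}

\title{Minimax Rates and Hidden Subgroups for Partially Heterogeneous Linear Regression with Normal Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well the homogeneous parameter of a partially heterogeneous linear regression can be estimated when the $n$ individual slopes form $k$ unknown subgroups of arbitrary sizes and locations. The covariates are standard normal of fixed dimension, at least four of them have heterogeneous slopes, the errors are $N(0,\sigma^2)$, and $k\le n/\log^{10}n$. If every slope lies within $\sigma$ of its subgroup centre, the minimax squared error is of exact order
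$$\sigma^2\left(\frac kn+\frac{k^4\log^2n}{n^3}\right).$$
If the slopes are equal within subgroups, the order is the same for $k\ge(n/\log n)^{2/3}$, and the same up to a factor $\log(ek)$ for smaller $k$. In both cases, uniformly consistent estimation is possible if and only if $k=o(n^{3/4}/\sqrt{\log n})$. The second term comes from a nested configuration in which each layer of subgroups is hidden by a wider layer of smaller subgroups. The upper bound is attained without knowledge of $k$ or $\sigma$.

\medskip
{\it Key words:} Heterogeneous regression, latent subgroups, minimax lower bound, Fisher information, adaptive estimation.
\end{abstract}

\section{Introduction}

In marketing and in medicine, some covariates act on all individuals alike, while others act differently on different segments of the population. Lin, Lu and Lin (2017) described this situation by the partially heterogeneous linear regression
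\begin{equation}\label{model}
Y_i=X_i^T\beta+Z_i^T\theta_i+\epsilon_i,\quad i=1,\cdots,n,
\end{equation}
where $\beta\in\R^{d_X}$ is the homogeneous parameter and $\theta_1,\cdots,\theta_n\in\R^{d_Z}$ are unknown and nonrandom. They considered two restrictions on the $\theta_i$. The first, sparsity, says that the $\theta_i$ take only $k$ values. The second, controllability, keeps their empirical variance bounded. Their Theorem 3.1 states that a least squares estimator of $\beta$ is root-$n$ consistent under controllability alone, and they remarked that its variance grows with the heterogeneity. It is natural to ask whether a better estimator can use sparsity to stop this growth. If the subgroup labels were known, the magnitudes of the $\theta_i$ would be irrelevant: with normal covariates, a squared error of order $1/n$ would be attainable for all $k\le n/(2d_Z)$. Our question is how much of this survives when the labels are unknown.

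Latent subgroups are usually treated by fusion penalties or by mixtures. The oracle theory of concave fusion (Ma and Huang, 2017) assumes separated subgroups, and the rates of Do, Do and Nguyen (2022) for mixtures of regressions concern a fixed number of components. Robust regression dispenses with such assumptions. With a fraction $\alpha$ of small errors, and the remaining errors arbitrary but independent of the design, d'Orsi, Novikov and Steurer (2021) obtained a squared error of order $1/(\alpha^2n)$ in fixed dimension. This suggests the rate $k^2/n$. Similarly, Barletta and Dytso (2026) showed that a $k$-component normal location mixture has Fisher information at least of order $k^{-2}\log k$, which bears on the case $Z_i\equiv1$ with a known mixture.

The closest results concern the subset-of-signals model, in which $m$ of $n$ centred normal errors have bounded variance. For mean estimation, Liang and Yuan (2020) proved lower bounds on the squared error of order $(n/m^4)^{1/3}$ for $m$ above $n^{1/4}$ and $n/m^4$ for $m$ below it. Compton and Valiant (2024) matched them up to logarithms, and Compton and Schramm (2026) obtained the first rate for regression. With $m=n/k$, these results foreshadow the exponent $3/4$ and suggest the rate $k^{4/3}/n$ below that threshold. They do not settle our question in either direction. Their estimators use the fact that all errors are symmetric about zero and independent of the design. Their lower bounds give most observations a large normal error, and the direct imitation of this in (\ref{model}) takes about $n$ distinct slopes rather than $k$.

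In this paper we find the rate for standard normal covariates of fixed dimension, normal errors and $k\le n/\log^{10}n$. Write
$$\Gamma_{n,k}=\frac kn+\frac{k^4\log^2n}{n^3}.$$
The main findings are as follows.
\begin{itemize}
\item For every $d_Z$, one estimator has squared error $O_p(\sigma^2\Gamma_{n,k})$ whenever the $\theta_i$ lie within $\sigma$ of $k$ centres. For $k=n^\alpha$ with $0<\alpha<3/4$, this is smaller than $k^{4/3}/n$ by a power of $n$.
\item For $d_Z\ge4$, this rate is optimal up to a constant. Under exact sparsity it remains optimal for $k\ge(n/\log n)^{2/3}$, and optimal up to $\log(ek)$ otherwise. Uniform consistency is possible exactly when $k=o(n^{3/4}/\sqrt{\log n})$.
\item For $d_Z\ge4$, if sparsity and controllability are imposed together, the better of our estimator and least squares is minimax up to a factor $\log^3n$. Thus least squares can be improved by more than logarithmic factors only when the variance of the $\theta_i$ exceeds $n\sigma^2\Gamma_{n,k}$.
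\end{itemize}

Section 2 defines the estimator, and Section 3 states the upper and lower bounds. Section 4 constructs the least favourable examples. All proofs are in the appendix.

\section{Methodology}

Throughout, $L=\log n$, $\|\cdot\|$ is the Euclidean norm, and $\phi$ and $\phi_d$ are the standard normal densities on $\R$ and $\R^d$. The positive constants $c,C,c_0,c_1,C_1$ depend only on $d_X$ and $d_Z$, and $c,C$ may change from line to line.

\subsection{Localized estimating equations}

Let $\psi(t)=te^{-t^2/2}$ and $\chi(t)=e^{-t^2/4}$. Both $|\psi|$ and $|\psi'|$ are at most $\min(1,2\chi)$. Assign each index to $\mathscr A_1$ or $\mathscr A_2$ by an independent fair coin. For $b\in\R^{d_X}$, $\theta\in\R^{d_Z}$ and $h>0$, put $U_i=(Y_i-X_i^Tb-Z_i^T\theta)/h$ and
\begin{gather*}
\widehat A_j=2\sum_{i\in\mathscr A_j}\psi'(U_i),\qquad
\widehat S_j=2\sum_{i\in\mathscr A_j}X_i\psi(U_i),\qquad j=1,2,\\
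\widehat B=L^{5/2}+2\sum_{i\in\mathscr A_1}(1+\|X_i\|)^3\chi(U_i).
\end{gather*}
These are functions of $(b,\theta,h)$, and so are their expectations $A$, $S$ and $B$. If $X_i$ is standard normal and independent of $(Z_i,\epsilon_i)$, Stein's identity gives
\begin{equation}\label{stein}
E[X_i\psi(U_i)]=h^{-1}(\beta-b)E[\psi'(U_i)],
\end{equation}
whatever $\theta_i$ is. Hence $\beta=b+hS/A$ whenever $A\ne0$. Each triple thus supplies an estimating equation, and equations with different $\theta$ can be averaged.

\subsection{Choice of the equation}

For a probability measure $\nu$ on $\R^{d_Z}$, define
$$\mathscr E_h(\nu)=\iint\left(1+\|\theta-\theta'\|^2/h^2\right)^{-3/2}d\nu(\theta)\,d\nu(\theta').$$
Let $c_0$ be the constant of Lemma 3.1 below. The estimator is obtained in four steps.

{\it Step 1.} Call $(b,\theta,h)$ admissible if $\widehat A_1>8c_0(L\widehat B)^{1/2}$ and $\|\widehat S_1\|<\widehat A_1/2$.

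{\it Step 2.} Call $(b,\nu,h)$ a candidate if $\nu$ is a probability measure with finite support and $(b,\theta,h)$ is admissible for each atom $\theta$ of $\nu$. Give it the score
$$\widehat V=h^2\min\left\{\int\widehat B\,d\nu,\ n\mathscr E_h(\nu)\right\}\Big/\left(\int\widehat A_1\,d\nu\right)^2.$$

{\it Step 3.} In a fixed enumeration of the $(b,\nu,h)$ with rational coordinates and weights, take the first candidate with $\widehat V<\inf\widehat V+n^{-2}$. Admissibility is an open condition and $\widehat V$ is continuous, so the infimum is the same over rational and over real candidates.

{\it Step 4.} With this candidate, set
\begin{equation}\label{est}
\widehat\beta=b+h\int\widehat S_2\,d\nu\Big/\int\widehat A_2\,d\nu .
\end{equation}
If there is no candidate or the denominator vanishes, set $\widehat\beta=0$.

\state{Remark 2.1}{Learning a score on one part of the sample goes back to adaptive estimation (Bickel, 1982), and the search over the scale $h$ is in the spirit of Compton and Valiant (2024) and Compton and Schramm (2026). The term $k/n$ is obtained by pooling many centres through $\nu$, with the variance controlled by $\mathscr E_h$. No individual is assigned to a subgroup. We make no claim about computing time.}

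\section{Theoretical properties}

We use the following conditions.
\begin{itemize}
\item[{\it A1.}] The $(X_i,Z_i)$ are independent $N(0,I_{d_X+d_Z})$ vectors, with $d_X,d_Z\ge1$ fixed.
\item[{\it A2.}] The errors are independent of each other and of the covariates, and $E[\epsilon_i^2]\le\sigma^2$ for a fixed $\sigma>0$.
\item[{\it A3.}] $1\le k\le n/L^{10}$.
\end{itemize}
All statements are for $n\ge n_0(d_X,d_Z,\sigma)$. Let $\Theta(k,\rho)$ be the set of arrays $(\theta_1,\cdots,\theta_n)$ whose entries can be covered by $k$ closed balls of radius $\rho$. Thus $\Theta(k,0)$ expresses exact sparsity. Nothing is assumed about the sizes, separations or locations of the subgroups.

\state{Lemma 3.1}{Under A1 and A2, there is a constant $c_0\ge1$ such that, with probability at least $1-2/n$, for all $(b,\theta,h)$ and $j=1,2$,
$$|\widehat A_j-A|+\|\widehat S_j-S\|\le c_0(L\widehat B)^{1/2}\quad\mbox{and}\quad B/c_0\le\widehat B\le c_0B.$$}

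\state{Theorem 3.2}{Under A1--A3, for every $\beta$, every array in $\Theta(k,\sigma)$ and every $t\ge1$, the estimator (\ref{est}) satisfies
$$P\left(\|\widehat\beta-\beta\|^2>Ct\sigma^2\Gamma_{n,k}\right)\le\frac1t+\frac2n.$$}

We turn to lower bounds. Assume A1 and A2 with $\epsilon_i\sim N(0,\sigma^2)$. For a set $\Theta$ of arrays, the minimax error $r_n(\Theta)$ is the infimum of the $r$ for which some estimator $\widetilde\beta$ satisfies $P(\|\widetilde\beta-\beta\|>r)\le1/4$ for all $\beta$ and all arrays in $\Theta$. The estimator may be randomized and may know $\Theta$ and $\sigma$.

\state{Theorem 3.3}{Suppose that A3 holds.
\begin{itemize}
\item[(i)] For every $d_Z\ge1$,
$$r_n^2(\Theta(k,\sigma))\ge c\sigma^2\frac kn\quad\mbox{and}\quad r_n^2(\Theta(k,0))\ge c\sigma^2\frac k{n\log(ek)}.$$
\item[(ii)] If $d_Z\ge4$ and $k\ge n^{0.65}$, then $r_n^2(\Theta(k,0))\ge c\sigma^2k^4L^2/n^3$.
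\item[(iii)] If $d_Z=3$ and $k\ge Cn^{2/3}$, then $r_n^2(\Theta(k,0))\ge c\sigma^2k^4/n^3$.
\end{itemize}}

The two theorems together give the main conclusion.

\state{Corollary 3.4}{Let $d_Z\ge4$. Under A3,
$$c\sigma^2\Gamma_{n,k}\le r_n^2(\Theta(k,\sigma))\le C\sigma^2\Gamma_{n,k}.$$
The same bounds hold for $\Theta(k,0)$ if $k\ge(n/L)^{2/3}$. For smaller $k$ they hold with the lower bound divided by $\log(ek)$. For any sequence $k=k_n$ and either class, $r_n=O(n^{-1/2})$ if and only if $k$ is bounded, and
$$r_n\to0\quad\mbox{if and only if}\quad k=o\left(n^{3/4}/\sqrt{\log n}\right).$$}

Finally we add controllability. Let $\overline\theta$ be the average of the $\theta_i$, and let $\Theta(k,0,\tau)$ consist of the arrays in $\Theta(k,0)$ with $n^{-1}\sum_i\|\theta_i-\overline\theta\|^2\le\tau^2$.

\state{Theorem 3.5}{Let $d_Z\ge4$, $\tau\ge0$ and $\Gamma^*=\min\{(\sigma^2+\tau^2)/n,\ \sigma^2\Gamma_{n,k}\}$. Under A3,
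$$cL^{-3}\Gamma^*\le r_n^2(\Theta(k,0,\tau))\le C\Gamma^*.$$
The rate $(\sigma^2+\tau^2)/n$ is attained by the least squares estimator of Lin, Lu and Lin (2017).}

\state{Remark 3.1}{The bounds for $\Theta(k,0)$ extend to centred normal covariates with a known nonsingular covariance, with constants depending on it. Indeed, replacing $X$ by $X-E[X|Z]$ and whitening applies the same affine map to every $\theta_i$.}

\state{Remark 3.2}{Some cases are not settled. Under exact sparsity we do not close the gap $\log(ek)$ for small $k$. For $k>(n/L)^{2/3}$, logarithmic gaps remain when $d_Z=3$, and we do not determine the rate when $d_Z\le2$. Also, the example behind (ii) and (iii) contains subgroups of size one. The clustering theory of Lin, Lu and Lin (2017) asks that all subgroup sizes diverge, and we claim no lower bound under that further restriction.}

\section{Least favourable examples}

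By scaling we take $\sigma=1$, and the errors are standard normal. Each example is a random array $(\theta_1,\cdots,\theta_N)$, possibly of random length $N$ with finite mean, which is independent of the covariates and errors. Put $W_i=Z_i^T\theta_i+\epsilon_i$ and
$$\mathscr I=E\sum_{i=1}^N\big(E[\epsilon_i\,|\,N,(Z_j,W_j)_{j\le N}]\big)^2.$$
This is the Fisher information of the whole sample for one coordinate of $\beta$. Le Cam's two-point method takes the following form.

\state{Lemma 4.1}{If $P(N\ge n,\ (\theta_1,\cdots,\theta_n)\in\Theta)\ge0.9$, then $r_n^2(\Theta)\ge1/(16\mathscr I)$.}

For a real variable $V$ independent of $\epsilon\sim N(0,1)$, let $J(V)=E(E[\epsilon|V+\epsilon])^2\le1$ be the Fisher information of $V+\epsilon$. Convolution does not increase Fisher information. Let $p_R$ be the density on $\R^d$ proportional to $(1-\|\theta\|^2/R^2)_+^2$. Its one-dimensional marginals are proportional to $(1-t^2/R^2)_+^{(d+3)/2}$, so
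\begin{equation}\label{smooth}
J(z^T\theta)\le\min\{1,C(R\|z\|)^{-2}\}\quad\mbox{for }\theta\sim p_R.
\end{equation}
Coordinates of $\theta_i$ that are not specified below are zero.

\subsection{Subgroups on a grid}

Let $T_q$ take the value $j\in\{1,\cdots,q\}$ with probability $\mu_j\propto\min(j,q+1-j)^2$. A fine grid convolved with normal noise imitates a smooth law; see Ma, Wu and Yang (2025) for general results of this kind. We need a version for Fisher information.

\state{Lemma 4.2}{For $q\ge1$ and $s\ne0$, $J(sT_q)\le C\min\{1,(qs)^{-2}\}+Ce^{-1/s^2}$.}

{\it Example 1 (One heterogeneous effect).} Let $N=n$. The first coordinates of the $\theta_i$ are independent, either (a) with density $p_k$ on $\R$, or (b) distributed as $\delta T_k$ with $\delta=1/(2\log(ek))$. The array belongs to $\Theta(k,1)$ in case (a) and to $\Theta(k,0)$ in case (b).

\medskip
{\it Example 2 (Two heterogeneous effects).} Let $N=n$. The first two coordinates of the $\theta_i$ are all independent copies of $\delta T_q$, with $\delta=1/(2L)$ and $q=\lfloor\min(\sqrt k,1+\tau)\rfloor$. The grid has at most $k$ points and diameter at most $\tau$, so the array belongs to $\Theta(k,0,\tau)$.

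\subsection{Hidden subgroups}

In the first two examples the law of the slopes is known. The second term of $\Gamma_{n,k}$ arises from centres that are widely spread but cannot be located. Informally, a subgroup of size $m$ puts $m$ observations near one regression plane. Slopes spread over radius $R$ put about $n/R$ other observations there. The subgroup escapes a scan when $m^2$ is below the order $(n/R)\log n$. However, the outermost subgroups lack this cover, and the observations that cover them must themselves carry little information. We therefore let the subgroups shrink from layer to layer.

\medskip
{\it Example 3 (Nested layers).} Let $d=\min(d_Z,4)\ge3$. Given $R$, put
$$R_l=3^lR,\qquad n_l=2n/16^l,\qquad k_l=\lceil k/2^{l+3}\rceil,\qquad m_l=n_l/k_l,$$
and let $\ell$ be the first index with $n_\ell\le k/4$. For $0\le l<\ell$, layer $l$ has $k_l$ centres drawn from $p_{R_l}$ on $\R^d$, and each centre is the slope of a Poisson$(m_l)$ number of individuals. Layer $\ell$ has a Poisson$(n_\ell)$ number of individuals, each with its own slope drawn from $p_{R_\ell}$. All draws are independent, and the individuals are listed in uniformly random order.

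\medskip
The key lemma says that a new observation from a covered subgroup obeys the same information bound, of order $R^{-2}$, as an observation with a freshly drawn slope.

\state{Lemma 4.3}{Let $d\in\{3,4\}$, $R\ge3$ and $0<m\le R^{d-2}$. Put $a=1$ if $d=3$, and $a=(\log R)/12$ if $d=4$. Let $\lambda\ge0$ be a nonrandom integrable function on $\R^d\times\R$ such that
$$\lambda(z,w)\ge\frac{2m^2}a\,\phi_d(z)e^{-\|z\|^2/4}\quad\mbox{on }\mathscr C=\{(z,w):|w|\le2R\|z\|\}.$$
Let $\vartheta\sim p_R$ and, given $\vartheta$, let $\eta$ be a Poisson process with intensity $\lambda(z,w)+m\phi_d(z)\phi(w-z^T\vartheta)$. Let $W=Z^T\vartheta+\epsilon$, where $(Z,\epsilon)$ is standard normal and independent of $(\vartheta,\eta)$. Then
$$E\big(E[\epsilon\,|\,Z,W,\eta]\big)^2\le C/R^2.$$}

\state{Lemma 4.4}{There is a constant $0<c_1\le1$ with the following property. Let $n^{0.65}\le k\le n/L^{10}$, and suppose that either
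\begin{itemize}
\item[(a)] $d_Z\ge4$ and $n^{1/4}\le R\le c_1k^2L/n$, or
\item[(b)] $d_Z=3$ and $16n/k\le R\le c_1k^2/n$.
\end{itemize}
Then Example 3 has $\mathscr I\le Cn/R^2$, and $r_n^2(\Theta(k,0,10R))\ge cR^2/n$.}

\section*{References}

\begin{description}
\item Anthony, M. and Shawe-Taylor, J. (1993). A result of Vapnik with applications. {\it Discrete Applied Mathematics}, {\bf 47}, 207--217.
\item Barletta, L. and Dytso, A. (2026). Fisher information and support complexity of Gaussian mixtures. arXiv:2610.21726.
\item Bickel, P. J. (1982). On adaptive estimation. {\it Annals of Statistics}, {\bf 10}, 647--671.
\item Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.
\item Compton, S. and Valiant, G. (2024). Near-optimal mean estimation with unknown, heteroskedastic variances. {\it ACM Symposium on Theory of Computing}.
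\item Do, D., Do, L. and Nguyen, X. (2022). Strong identifiability and parameter learning in regression with heterogeneous response. arXiv:2212.04091.
\item d'Orsi, T., Novikov, G. and Steurer, D. (2021). Consistent regression when oblivious outliers overwhelm. {\it International Conference on Machine Learning}.
\item Janson, S. (1990). Poisson approximation for large deviations. {\it Random Structures and Algorithms}, {\bf 1}, 221--229.
\item Last, G. and Penrose, M. (2017). {\it Lectures on the Poisson Process}. Cambridge University Press.
\item Liang, Y. and Yuan, H. (2020). Learning entangled single-sample Gaussians in the subset-of-signals model. {\it Conference on Learning Theory}.
\item Lin, L., Lu, J. and Lin, C. (2017). Group-average and convex clustering for partially heterogeneous linear regression. arXiv preprint.
\item Ma, S. and Huang, J. (2017). A concave pairwise fusion approach to subgroup analysis. {\it Journal of the American Statistical Association}, {\bf 112}, 410--423.
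\item Ma, Y., Wu, Y. and Yang, P. (2025). On the best approximation by finite Gaussian mixtures. {\it IEEE Transactions on Information Theory}, {\bf 71}. arXiv:2404.08913.
\end{description}

\section{Appendix: Proofs}

We use two facts about a Poisson process $\eta$ with finite intensity measure $\lambda$ (Last and Penrose, 2017, Chapters 4 and 20). The Mecke equation says that
$$E\sum_{o\in\eta}f(o,\eta\setminus o)=\int Ef(o,\eta)\,\lambda(do)$$
for nonnegative or integrable $f$. The Harris--FKG inequality says that two bounded functions of $\eta$, both decreasing under addition of points, have nonnegative covariance.

We also need Vapnik's relative deviation bound (see Anthony and Shawe-Taylor, 1993) without identical distributions. Let $O_1,\cdots,O_{n'}$ be independent, with $n'\le n$. Let $\widehat M(H)$ be the number of them in a set $H$, and let $M(H)=E\widehat M(H)$. For a class of sets of bounded VC dimension, with probability at least $1-n^{-2}$,
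\begin{equation}\label{vc}
|\widehat M(H)-M(H)|\le C\{\sqrt{LM(H)}+L\}\quad\mbox{for all $H$ in the class}.
\end{equation}
To see this, let $\widehat M'$ be the count in an independent copy of the sample. Given the unordered pairs $\{O_i,O_i'\}$, the difference $\widehat M-\widehat M'$ is a sum of at most $\widehat M+\widehat M'$ independent signs. By Hoeffding's inequality and Sauer's lemma, $|\widehat M^{1/2}-(\widehat M')^{1/2}|\le C\sqrt L$ for all $H$, except with probability $n^{-2}/2$. For each fixed $H$, Chebyshev's inequality gives $|(\widehat M')^{1/2}-M^{1/2}|\le\sqrt2$ with probability at least $1/2$. So the probability that $|\widehat M^{1/2}-M^{1/2}|>C\sqrt L+\sqrt2$ for some $H$ is at most $n^{-2}$. This gives (\ref{vc}), and in particular $|\widehat M-M|\le M/2+CL$.

\pf{Lemma 3.1} Choose $K=C\sqrt L$ such that $nE[(1+\|X_1\|)^3;\,1+\|X_1\|>K]\le1/n$. Then $1+\|X_i\|\le K$ for all $i$, except with probability $1/n$.

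Let $g(x)$ be $1$, $(1+\|x\|)^3$, or the positive or negative part of a coordinate of $x$. Let $F$ be $\chi$, or the positive or negative part of $\psi$ or $\psi'$. Include the coin in the observation $O_i$, and let $H_{u,v}$ be the set defined by $i\in\mathscr A_j$, $F(U_i)>u$ and $g(X_i)>v$. Each $\{F>u\}$ is a union of at most two intervals. So, as $(b,\theta,h,u,v)$ varies, these sets form a class of bounded VC dimension, and (\ref{vc}) applies. We have
$$\sum_{i\in\mathscr A_j}g(X_i)F(U_i)=\int_0^\infty\!\!\int_0^1\widehat M(H_{u,v})\,du\,dv.$$

For the sums that make up $\widehat A_j$ and $\widehat S_j$, the levels $v>K$ contribute nothing to the sum and at most $1$ to its mean. By Cauchy--Schwarz,
$$\iint\sqrt{M(H_{u,v})}\,du\,dv\le\left\{\iint(1+v)^2M(H_{u,v})\,du\,dv\right\}^{1/2}\le C\sqrt B.$$
So each deviation is at most $C(\sqrt{LB}+KL)\le C\sqrt{LB}$, since $B\ge L^{5/2}$. For $\widehat B$, the levels run up to $K^3$, and the bound $|\widehat M-M|\le M/2+CL$ gives $|\widehat B-B|\le B/2+CL^{5/2}$. As $B$ and $\widehat B$ are both at least $L^{5/2}$, they are comparable. $\Box$

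\pf{Theorem 3.2} Let $\Omega_n$ be the event of Lemma 3.1, and write $e_n=c_0(L\widehat B)^{1/2}$. We use the identities
\begin{gather}
\psi(t)=\int\omega\sin(\omega t)\phi(\omega)d\omega,\qquad\psi'(t)=\int\omega^2\cos(\omega t)\phi(\omega)d\omega,\label{f1}\\
\int\omega^2e^{-\omega^2y^2/2}\phi(\omega)d\omega=(1+y^2)^{-3/2}.\label{f2}
\end{gather}
With $\omega^4$ in place of the factor $\omega^2$, the last integral equals $3(1+y^2)^{-5/2}$.

{\it Part 1: the score bounds the error.} On $\Omega_n$, an admissible triple has $e_n<\widehat A_1/8$. Hence $A\ge\frac78\widehat A_1$, $\widehat A_2\ge\frac34\widehat A_1$ and $\|S\|\le\frac58\widehat A_1$. By (\ref{stein}), $\|\beta-b\|=h\|S\|/A\le h$. For the selected candidate,
\begin{gather*}
\widehat\beta-\beta=2h\sum_{i\in\mathscr A_2}\zeta_i\Big/\int\widehat A_2\,d\nu,\\
\zeta_i=X_i\int\psi(U_i)d\nu-\frac{\beta-b}h\int\psi'(U_i)d\nu .
\end{gather*}
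Condition on the coins and on the observations in $\mathscr A_1$. The candidate is then fixed, and the $\zeta_i$, $i\in\mathscr A_2$, are independent with mean zero by (\ref{stein}).

Suppose that $\|\beta-b\|\le h$. Jensen's inequality gives $\sum_iE\|\zeta_i\|^2\le C\int B\,d\nu$. For a second bound, let $\widehat\nu$ be the characteristic function of $\nu$. By (\ref{f1}) and Cauchy--Schwarz, the squares of $\int\psi(U_i)d\nu$ and $\int\psi'(U_i)d\nu$ are both at most
$$\int\omega^2|\widehat\nu(\omega Z_i/h)|^2\phi(\omega)d\omega .$$
This variable is independent of $X_i$, and by (\ref{f2}) its mean is $\mathscr E_h(\nu)$. So $\sum_iE\|\zeta_i\|^2\le Cn\mathscr E_h(\nu)$ as well. Apply Markov's inequality conditionally, and then use $B\le c_0\widehat B$ and $\widehat A_2\ge\frac34\widehat A_1$ on $\Omega_n$. We obtain
$$P\big(\Omega_n,\mbox{ a candidate exists},\ \|\widehat\beta-\beta\|^2>Ct\widehat V\big)\le1/t.$$
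Since $n^{-2}\le\sigma^2/n$ for large $n$, it remains to exhibit on $\Omega_n$ a real candidate with $\widehat V\le C\sigma^2\Gamma_{n,k}$. This claim is invariant under scaling, so let $\sigma=1$.

{\it Part 2: a criterion for admissibility.} Put $m=n/k$. Partition the indices into at most $k$ groups, each with slopes in a ball of radius $1$. Let $\mathscr H$ be the union of the groups of size at least $m/2$, so that $|\mathscr H|\ge n/2$. Take $b=\beta$, $h\ge2$ and $\theta=\theta_j$ with $j\in\mathscr H$. With $\rho_i=\|\theta_i-\theta\|$, define
$$G(h)=\sum_{i=1}^n(h^2+\rho_i^2)^{-1/2},\qquad I(h)=\frac{hG'(h)^2}{G(h)}.$$
At least $m/2$ of the $\rho_i$ are at most $2$. Hence $hG(h)\ge cm$ and $|G'(2)|\ge cm$.

Here $hU_i$ is the sum of $\epsilon_i$ and an independent $N(0,\rho_i^2)$ variable. Also $E\cos(\omega\epsilon_i/h)\ge1-\omega^2/8$. So (\ref{f1}) and (\ref{f2}) give
\begin{equation}\label{A}
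A\ge\frac12\sum_{i=1}^n(1+\rho_i^2/h^2)^{-3/2}=\frac12h^2|G'|=\frac12(h^3IG)^{1/2}.
\end{equation}
Moreover, $E\chi(U_i)\le C\min(1,h/\rho_i)$ and $m\ge L^{5/2}$, so $B\le ChG$. Thus $A/e_n\ge c(h^2I/L)^{1/2}$, and there is $C_1$ such that $A\ge10e_n$ whenever
\begin{equation}\label{vis}
h^2I(h)\ge C_1L.
\end{equation}
As $S=0$, condition (\ref{vis}) implies that $(\beta,\theta,h)$ is admissible and that $\widehat A_1\ge A/2$. The point mass at $\theta$ then gives a candidate with $\widehat V\le C/I(h)$.

{\it Part 3: all large subgroups are visible.} Suppose that (\ref{vis}) holds at $h=2$ for every $j\in\mathscr H$. Let $\nu$ be the empirical distribution of the $\theta_j$, $j\in\mathscr H$. Then $(\beta,\nu,2)$ is a candidate. By (\ref{A}),
$$\int\widehat A_1\,d\nu\ge|\mathscr H|\mathscr E_2(\nu)/4\ge n\mathscr E_2(\nu)/8.$$
The pairs within a group give $\mathscr E_2(\nu)\ge cm/n$. Hence $\widehat V\le C/(n\mathscr E_2(\nu))\le Ck/n$.

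{\it Part 4: some large subgroup is not visible.} Otherwise, fix $j\in\mathscr H$ for which (\ref{vis}) fails at $h=2$. Since $|G'(2)|\ge cm$, we have $G_0:=G(2)\ge cm^2/L$. Let $h_1=4n/G_0\ge8$. Then $G(h_1)\le n/h_1=G_0/4$, and so
$$\sqrt{G_0}\le2\big(\sqrt{G(2)}-\sqrt{G(h_1)}\big)=\int_2^{h_1}\sqrt{I(h)/h}\,dh.$$
The $h$ that violate (\ref{vis}) contribute at most $\sqrt{C_1L}\int_2^\infty h^{-3/2}dh=\sqrt{2C_1L}$. By A3 this is below $\sqrt{G_0}/2$. Since $\int_2^{h_1}h^{-1/2}dh<2\sqrt{h_1}$, some $h$ satisfying (\ref{vis}) has $I(h)\ge G_0/(16h_1)=G_0^2/(64n)$. For this $h$, the point mass at $\theta_j$ gives
$$\widehat V\le Cn/G_0^2\le CnL^2/m^4=Ck^4L^2/n^3.\quad\Box$$

\pf{Lemma 4.1} Let $P_t$ be the law of $N$ and the $N$ observations when $\beta=(t,0,\cdots,0)^T$. Let $x\in\R^N$ collect the first coordinates of the $X_i$, so that $Y=W+tx$. Given $N$ and the $Z_i$, the vector $W$ has a normal mixture density $f$, and $\nabla\log f(W)=-E[\epsilon|N,Z,W]$. Given $N$, the vector $x$ is standard normal and independent of $(Z,W)$. Therefore
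$$\|P_t-P_0\|_{TV}\le\frac t2E|x^T\nabla\log f(W)|\le\frac t2\sqrt{\mathscr I}.$$
For $t=1/(2\sqrt{\mathscr I})$, the two error probabilities of any test thus sum to at least $3/4$. If $r_n(\Theta)<t/2$, an estimator applied to the first $n$ observations gives a test with each error probability at most $0.25+0.1$. This is a contradiction. $\Box$

\pf{Lemma 4.2} By symmetry and $J\le1$, it suffices to prove $J(sT_q)\le C(qs)^{-2}+Ce^{-1/s^2}$ for $0<s\le1$. Put
$$F(x)=\sum_{l\ge1}\phi'(x-ls)\ \ (x\le0),\qquad F(x)=-\sum_{l\ge0}\phi'(x+ls)\ \ (x>0).$$
From $\phi(|x|+ls)\le\phi(x)e^{-l^2s^2/2}$ we get $|F(x)|\le Cs^{-1}(1+|x|)\phi(x)$. The difference $\phi'(x)-F(x+s)+F(x)$ vanishes outside $(-s,0]$, and on that interval it equals $\sum_{l\in\mathbb Z}\phi'(x+ls)$. By Poisson summation, this sum is at most $Cs^{-2}\sum_{j\ge1}je^{-2\pi^2j^2/s^2}$ in modulus. So the difference is everywhere bounded by $Ce^{-1/s^2}\phi(x)$.

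Let $f(w)=\sum_j\mu_j\phi(w-js)$ and $\mu_0=\mu_{q+1}=0$. Summation by parts gives
$$\Big|f'(w)-\sum_{j=0}^q(\mu_{j+1}-\mu_j)F(w-js)\Big|\le Ce^{-1/s^2}f(w).$$
With $\phi_*(x)=\min\{\phi(x),\phi(x-s)\}$, we have $2f(w)\ge\sum_j(\mu_j+\mu_{j+1})\phi_*(w-js)$. By Cauchy--Schwarz,
$$\int\frac{f'^2}f\le4\sum_{j=0}^q\frac{(\mu_{j+1}-\mu_j)^2}{\mu_j+\mu_{j+1}}\int\frac{F^2}{\phi_*}+Ce^{-1/s^2}.$$
The last integral is at most $C/s^2$. The sum is at most $2\sum_j(\sqrt{\mu_{j+1}}-\sqrt{\mu_j})^2\le C/q^2$. $\Box$

\pf{Lemma 4.3} Regard $\eta$ as the union of background points, with intensity $\lambda$, and subgroup points. Let $\Omega$ be the event that all subgroup points lie in $\mathscr C$. Further conditioning can only increase the quantity to be bounded, so it suffices to bound $E\xi^2$, where $\xi=E[\epsilon|Z,W,\eta,1_\Omega]$. For any event $H$ determined by these conditioning variables, $E[\xi^2;H]\le E[\epsilon^2;H]$.

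{\it Part 1: reduction to $\mathscr C$.} Let $\|\theta\|\le R$. If $(Z,Z^T\theta+\epsilon)\notin\mathscr C$, then $|\epsilon|>R\|Z\|$, and
$$E[1+\epsilon^2;\,|\epsilon|>R\|Z\|]\le CR^{-d}.$$
So $\alpha(\theta)=P((Z,Z^T\theta+\epsilon)\notin\mathscr C)$ is at most $CR^{-d}$. Its gradient is the integral of $Z\epsilon$ over the same event, and has norm at most $CR^{-d-1}$. Since $\epsilon$ is independent of $\Omega$, the events $\Omega^c$ and $\{(Z,W)\notin\mathscr C\}$ contribute at most $C(m+1)R^{-d}\le CR^{-2}$ to $E\xi^2$.

Put $p(\theta)=p_R(\theta)P(\Omega|\vartheta=\theta)=p_R(\theta)e^{-m\alpha(\theta)}$. This function is continuously differentiable, and on $\{\|\theta\|<R\}$,
\begin{equation}\label{prior}
cp_R\le p\le p_R\le CR^{-d},\qquad\|\nabla p\|^2/p\le CR^{-d-2}.
\end{equation}
On $\Omega$, the points outside $\mathscr C$ are background points, independent of everything else. We discard them, and $\eta$ now denotes the restriction to $\mathscr C$.

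Let $Q$ be the law of the background on $\mathscr C$. Write $f_\theta=\phi(w-z^T\theta)$ and $g_\theta=m\phi_d(z)f_\theta/\lambda$. Given $\vartheta=\theta$, the density of $\eta$ with respect to $Q$ is
$$\Lambda_\theta(\eta)=\exp\Big(-\int_{\mathscr C}g_\theta\lambda\Big)\prod_{o\in\eta}(1+g_\theta(o)).$$
It satisfies $E_Q\Lambda_\theta=1$ and $E_Q\Lambda_\theta\Lambda_{\theta'}=e^{\kappa_0}$, where $\kappa_0(\theta,\theta')=\int_{\mathscr C}g_\theta g_{\theta'}\lambda$. For $(z,w)\in\mathscr C$, let
$$D=\int f_\theta\Lambda_\theta\,p(\theta)d\theta,\qquad D'=\partial D/\partial w,\qquad D_0=E_QD=\int f_\theta\,p(\theta)d\theta.$$
On $\Omega\cap\{(Z,W)\in\mathscr C\}$, the triple $(Z,W,\eta)$ has density $D$ with respect to $\phi_d(z)\,dz\,dw\,dQ$, and $\xi=-D'/D$. We split this event according to whether $D\ge D_0/2$.

Two normal integrations give
$$\kappa:=\frac a{(1+\|\theta-\theta'\|^2)^{1/2}}=2^{-d/2}\sqrt{4\pi}\,a\iint f_\theta f_{\theta'}\,\phi_d(z)e^{\|z\|^2/4}dz\,dw.$$
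Since $2^{-d/2}\sqrt{4\pi}\ge1/2$, the weight of $f_\theta f_{\theta'}$ here is at least its weight $1_{\mathscr C}m^2\phi_d^2/\lambda$ in $\kappa_0$. So both $\kappa_0$ and $\kappa-\kappa_0$ are nonnegative and positive semidefinite kernels. By Schur's product theorem, $e^\kappa-e^{\kappa_0}=e^{\kappa_0}(e^{\kappa-\kappa_0}-1)$ is positive semidefinite. With $r=\|\theta-\theta'\|$, we also have
\begin{equation}\label{ker}
e^{\kappa_0}-1\le e^\kappa-1\le e^{2a}(1+r^2)^{-1/2}.
\end{equation}

{\it Part 2: the event $D\ge D_0/2$.} Let $u=z/\|z\|$, and let $\partial$ and $\partial'$ denote differentiation along $u$ in $\theta$ and in $\theta'$. The derivative of $f_\theta$ in $w$ is $-\|z\|^{-1}\partial f_\theta$. Replacing $e^{\kappa_0}$ by $e^\kappa$, and integrating by parts once in each variable, we get
$$E_QD'^2\le\|z\|^{-2}\iint f_\theta f_{\theta'}\,\partial\partial'\{e^\kappa p(\theta)p(\theta')\}\,d\theta\,d\theta'.$$
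Write $s=\partial\log p(\theta)$ and $s'=\partial'\log p(\theta')$. The mixed derivative equals $e^\kappa p(\theta)p(\theta')$ times
$$(s+\partial\kappa)(s'-\partial\kappa)-\partial^2\kappa\le s^2+s'^2+C(a+a^2)(1+r)^{-3}.$$
By symmetry of the integral, $s^2+s'^2$ may be replaced by $2s'^2$. Now (\ref{prior}), (\ref{ker}) and $r\le2R$ yield
$$E_QD'^2\le\frac{CD_0}{\|z\|^2R^d}\sup_{\|\theta\|\le R}\int_{\|\theta'\|\le R}f_{\theta'}\left\{\frac1{R^2}+\frac{e^{2a}}{(1+r)^3}\right\}d\theta'.$$
Let $y\in\R^{d-1}$ be the component of $\theta'-\theta$ orthogonal to $u$, so that $\|y\|\le r\le2R$. The integral of $f_{\theta'}$ along $u$ is at most $1/\|z\|$. The integral of $(1+\|y\|)^{-3}$ over $\|y\|\le2R$ is at most $C$ if $d=3$, and at most $C\log R$ if $d=4$. By the choice of $a$, the supremum is at most $CR^{d-3}/\|z\|$ in both cases. Hence $E_QD'^2\le CD_0(R\|z\|)^{-3}$. The event $D\ge D_0/2$ therefore contributes to $E\xi^2$ at most
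$$\iint_{\mathscr C}\frac{2E_QD'^2}{D_0}\,\phi_d(z)\,dz\,dw\le CR^{-2}E\|Z\|^{-2}\le CR^{-2},$$
where the last step uses $d\ge3$.

{\it Part 3: a lower tail bound for $D$.} We adapt the proof of the inequality of Janson (1990). Fix $(z,w)$, and let $\mu(d\theta)=f_\theta p(\theta)d\theta/D_0$. Put $T=D/D_0=\int\Lambda_\theta\,d\mu$ and $v=\iint(e^{\kappa_0}-1)\,d\mu\,d\mu$. Let $\eta\sim Q$, and let $\eta_\theta$ be an independent Poisson process on $\mathscr C$ with intensity $g_\theta\lambda$. Then $T(\eta\cup\eta_\theta)=T(\eta)+T_\theta$, where
$$T_\theta=\int\Lambda_{\theta'}(\eta)\Big\{\prod_{o\in\eta_\theta}(1+g_{\theta'}(o))-1\Big\}d\mu(\theta')\ge0,$$
and $\int ET_\theta\,d\mu(\theta)=v$. For fixed $\eta_\theta$, both $T$ and $T_\theta$ increase with $\eta$. Let $\Psi(t)=E_Qe^{-tT}$ for $t\ge0$. A change of measure and the Harris--FKG inequality give
$$-\Psi'(t)=\int E\big[e^{-tT}e^{-tT_\theta}\big]d\mu(\theta)\ge\Psi(t)\int Ee^{-tT_\theta}d\mu(\theta)\ge\Psi(t)(1-tv).$$
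So $\Psi(t)\le e^{-t+t^2v/2}$. Markov's inequality with $t=1/(2v)$ gives
\begin{equation}\label{janson}
Q(D<D_0/2)\le e^{-1/(8v)}\le Cv^3.
\end{equation}

{\it Part 4: the event $D<D_0/2$.} Under $\mu$, given $u^T\theta'$, the orthogonal component of $\theta'$ lies in a $(d-1)$-dimensional ball of radius $\varrho=\{R^2-(u^T\theta')^2\}^{1/2}$. By (\ref{prior}) and the form of $p_R$, its density is at most $C\varrho^{1-d}$. Since $d-1\ge2$, the conditional mean of $1/\|\theta-\theta'\|$ is at most $C/\varrho$ for every $\theta$. By (\ref{ker}) and Jensen's inequality,
$$v^3\le Ce^{6a}\int(R^2-\|\theta\|^2)^{-3/2}d\mu(\theta).$$
Let $H=\Omega\cap\{(Z,W)\in\mathscr C,\ D<D_0/2\}$. By (\ref{janson}),
\begin{align*}
P(H)&\le C\iint_{\mathscr C}D_0v^3\phi_d(z)\,dz\,dw\\
&\le Ce^{6a}\int(R^2-\|\theta\|^2)^{-3/2}p_R(\theta)d\theta\le Ce^{6a}R^{-3}\le CR^{-5/2}.
\end{align*}
H\"older's inequality gives $E[\epsilon^2;H]\le CP(H)^{4/5}\le CR^{-2}$. Adding the contributions of Parts 1, 2 and 4 proves the lemma. $\Box$

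\pf{Lemma 4.4} Put $m=n/k\ge L^{10}$. The definition of $\ell$ gives $16^\ell<128m$, and in both cases $R\le kL/m$. Hence, for $l\le\ell$,
\begin{equation}\label{many}
k_l/R_l\ge\frac k{8^{l+1}R}\ge cm^{1/4}/L\ge cL^{3/2}.
\end{equation}
In particular $R_l\le n$. Also $m_l\le16m/8^l\le R_l^{d-2}$. In case (a) this follows from $16m\le16n^{0.35}\le R^2$, and in case (b) it is assumed. The unused coordinates of $Z$ do not affect $\mathscr I$, so we take $Z\in\R^d$.

{\it Part 1: each layer covers the previous one.} Let $l<\ell$. Consider the slabs $\{\theta:|u^T\theta-t|\le1/2\}$ with $\|u\|=1$ and $|t|\le2R_l=\frac23R_{l+1}$. Each has probability at least $c/R_{l+1}$ under $p_{R_{l+1}}$. If $l+1<\ell$, then (\ref{vc}) and (\ref{many}) show that each contains at least $ck_{l+1}/R_{l+1}$ centres of layer $l+1$, on an event $H_l$ of probability at least $1-n^{-2}$.

For $|w|\le2R_l\|z\|$, take $u=z/\|z\|$ and $t=w/\|z\|$. Every $\theta$ in this slab has $|w-z^T\theta|\le\|z\|/2$. So, given the centres and on $H_l$, the points $(Z_i,W_i)$ of layer $l+1$ form a Poisson process whose intensity at such $(z,w)$ is at least
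$$c\,(n_{l+1}/R_{l+1})\,\phi_d(z)e^{-\|z\|^2/8}.$$
If $l+1=\ell$, the same bound follows directly from the slab probabilities, and we let $H_l$ be the sure event. Finally,
$$m_l^2R_{l+1}/n_{l+1}\le C(3/4)^lm^2R/n\le CnR/k^2.$$
This is at most $Cc_1L$ in case (a), where $(\log R_l)/12\ge L/48$, and at most $Cc_1$ in case (b). The constant $C$ does not depend on $c_1\le1$. So, for small $c_1$, layer $l+1$ alone supplies on $H_l$ the background that Lemma 4.3 requires for $(m_l,R_l)$.

{\it Part 2: the information.} Let $\eta$ be the set of all points $O_i=(Z_i,W_i)$. By exchangeability, the conditional mean in the definition of $\mathscr I$ has the form $f_i=f(O_i,\eta\setminus O_i)$, and
$$\mathscr I=E\sum_{i=1}^Nf_i^2=E\sum_{i=1}^N(2\epsilon_if_i-f_i^2).$$
Consider the individuals attached to one centre $\vartheta$ of layer $l<\ell$. Let $O=(Z,Z^T\vartheta+\epsilon)$ be a new point. By the Mecke equation, applied given all centres, their share of the last sum is
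$$m_lE[2\epsilon f(O,\eta)-f(O,\eta)^2]\le m_lE\big(E[\epsilon\,|\,O,\eta,\mbox{the other centres}]\big)^2.$$
The other centres are independent of $\vartheta$ and determine $H_l$. Given them, Lemma 4.3 applies on $H_l$. So the share is at most $m_l(CR_l^{-2}+n^{-2})\le Cm_l/R_l^2$.

For layer $\ell$, the new point in the Mecke equation is independent of $\eta$. By (\ref{smooth}) and $E\|Z\|^{-2}<\infty$, the share of this layer is at most $Cn_\ell/R_\ell^2$. Altogether,
$$\mathscr I\le C\sum_{l=0}^\ell n_l/R_l^2\le Cn/R^2.$$

{\it Part 3: membership in the class.} The layers $l<\ell$ have at most $k/4+\ell\le k/2$ centres. With probability tending to one, layer $\ell$ has at most $k/2$ individuals and layer $0$ has at least $n$. Moreover, $E\sum_{i\le N}\|\theta_i\|^2\le\sum_ln_lR_l^2\le5nR^2$. By Markov's inequality, $\sum_{i\le N}\|\theta_i\|^2\le100nR^2$ with probability at least $0.95$. So Lemma 4.1 applies with $\Theta=\Theta(k,0,10R)$. $\Box$

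\pf{Theorem 3.3} Let $\sigma=1$. Let $\zeta_1$ be the absolute value of the first coordinate of $Z$. When $d_Z\ge2$, let $\zeta_2$ be the larger of the absolute values of the first two. For $y>0$,
\begin{equation}\label{z1}
E\min\{1,(y\zeta_1)^{-2}\}\le\frac Cy,\qquad E\min\{1,(y\zeta_2)^{-2}\}\le\frac{C\log(e+y)}{y^2},
\end{equation}
because $P(\zeta_j\le t)\le t^j$. Splitting at $\zeta_j^2=1/\delta$ gives
\begin{equation}\label{z2}
Ee^{-1/(\delta\zeta_j)^2}\le2e^{-1/(2\delta)},\quad j=1,2.
\end{equation}
In Examples 1 and 2 the observations are independent, so $\mathscr I=n\int J(z^T\theta_1)\phi_{d_Z}(z)dz$. In Example 1(a), (\ref{smooth}) and (\ref{z1}) give $\mathscr I\le Cn/k$. In Example 1(b), Lemma 4.2, (\ref{z1}) and (\ref{z2}) give $\mathscr I\le Cn\log(ek)/k$. Lemma 4.1 now proves (i).

For (ii), use Lemma 4.4(a) with $R=c_1k^2L/n\ge n^{1/4}$. For (iii), use Lemma 4.4(b) with $R=c_1k^2/n$, which is at least $16n/k$ when $k^3\ge16n^2/c_1$. $\Box$

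\pf{Corollary 3.4} The upper bounds follow from Theorem 3.2 with $t=8$. The second term of $\Gamma_{n,k}$ is the larger one exactly when $k\ge(n/L)^{2/3}$. Then $k\ge n^{0.65}$, and Theorem 3.3(ii) applies to both classes. For smaller $k$, use Theorem 3.3(i). The two equivalences follow, since $r_n$ is nondecreasing in $k$, which covers the values of $k$ outside A3. $\Box$

\pf{Theorem 3.5} The estimator of Lin, Lu and Lin (2017) is the coefficient of $X$ in the least squares regression of $Y$ on $(X,Z)$. Write $Y_i=X_i^T\beta+Z_i^T\overline\theta+\varepsilon_i^*$, with $\varepsilon_i^*=Z_i^T(\theta_i-\overline\theta)+\epsilon_i$. The sum $\sum_i(X_i^T,Z_i^T)^T\varepsilon_i^*$ has mean zero and total variance at most $Cn(\sigma^2+\tau^2)$. The Gram matrix is at least $nI/2$ with probability tending to one. This gives the rate $(\sigma^2+\tau^2)/n$, and with Theorem 3.2 it proves the upper bound.

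For the lower bound let $\sigma=1$. In Example 2, $z^T\theta_1$ is a sum of two independent terms, so $J(z^T\theta_1)$ is at most the value of $J$ for the term with the larger coefficient in modulus. Lemma 4.2, (\ref{z1}) and (\ref{z2}) give $\mathscr I\le CnL^3/q^2$. By Lemma 4.1,
$$r_n^2(\Theta(k,0,\tau))\ge cq^2/(nL^3),\qquad\mbox{where }q^2\ge c\min(k,1+\tau^2).$$
Let $R=\min(\tau/10,\,c_1k^2L/n)$. Then
$$n\Gamma^*\le\min(k,1+\tau^2)+\min(\tau^2,k^4L^2/n^2)\le C(q^2+R^2).$$
If $R^2\le k$, then $R^2\le Cq^2$ and the bound from Example 2 suffices. If $R^2>k$, then $k^3>n^2/L^2$, so $k\ge n^{0.65}$ and $R\ge n^{1/4}$. Lemma 4.4(a) then gives $r_n^2(\Theta(k,0,\tau))\ge cR^2/n$, and the two bounds together complete the proof. $\Box$

\end{document}
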